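# Optimism and Pessimism Together Can Beat Least Squares: A Stein Effect for Operational Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In machine learning with operational costs, the optimal value of a decision problem serves as a regularizer, with a positive weight for an optimist and a negative weight for a pessimist. We ask whether the data can choose this weight so that the fitted model predicts better than least squares for *every* true model. We consider Gaussian linear regression and the polyhedral costs that arise from linear and combinatorial optimization. If the cost depends on at most three linear functions of the model, the answer is no, although the classical Stein effect is already present in dimension three. With four it can be yes. We give a geometric condition under which an explicit tuning rule has strictly smaller risk than least squares everywhere. The condition holds on an open set of instances of every 0–1 problem of dimension at least four, and for typical large knapsack problems. Any such rule must be optimistic on some data sets and pessimistic on others.

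## 1. Introduction

A fitted model is often the input to a later decision, such as a staff schedule or a purchase. Tulabandhula and Rudin (2013) proposed to let the cost of that decision influence the fit. Their *simultaneous process* adds the optimal operational cost, with a weight $C_1$ of either sign, to the training loss. Setting $C_1=0$ gives the usual *sequential process*, which fits first and decides afterwards. They used covering numbers to show that a correct belief about the cost can help prediction. A practitioner who holds no such belief might still ask:

- **Q1.** "Can the data choose our level of optimism so that we predict better than the sequential process, whatever the truth is?"
- **Q2.** "Which decision problems allow this?"
- **Q3.** "Is it enough to be an optimist, or to be a pessimist?"

With squared loss, Q1 asks for a Stein effect along the regularization path of the operational cost. There is good reason to expect none. The estimator of James and Stein (1961) moves the data along rays that spread apart, and its gain comes from this spreading. Scheduling and knapsack costs are piecewise linear. Wherever one policy is optimal, a small weight moves the estimate along *parallel* lines, and on a line least squares cannot be improved.

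Nevertheless, the answer to Q1 can be yes. Our main result, Theorem 11, constructs a rule with strictly smaller risk than least squares at every parameter value, whenever the policies contain a configuration that we call a ladder, of rank at least four. Near a tie between two policies, the rule alternates between optimism and pessimism in thin layers. After averaging over the noise, the layers act like a displacement along the tie boundary, a direction that neither policy provides. Three linked boundaries give the three directions that a Stein effect needs.

The number four is sharp. If the cost depends on only three linear functions of the model, no tuning rule improves on least squares (Theorem 5). Together these results answer Q2 at the level of problem classes. Given at least four features, a problem with policy set $\Pi\subseteq\{0,1\}^m$ has an improvable instance if and only if $\Pi$ spans at least four dimensions (Proposition 3). A supporting result, Proposition 6, shows that the answer to Q3 is no, so the alternation of signs cannot be avoided.

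The closest earlier results concern curved penalties. Ridge regression can be tuned to dominate least squares (Strawderman, 1978; Casella, 1980). Zhou and Hwang (2005) dominate it in dimension $p$ by shrinking along the gradient of $\sum_i|\theta_i|^q$, and Maruyama (2014) extends their class. Both require $q>p/(p-1)$, so they stop short of the polyhedral case $q=1$. In that case, Hansen (2016) found by simulation that the lasso can do worse than least squares. Bock (1982) shrinks toward a polyhedron, but along the gradient of the distance to it, whose direction varies continuously. Negative ridge weights have been found useful in overparameterized models, for different reasons (Kobak et al., 2020). We know of no earlier example in which tuning a polyhedral penalty dominates least squares.

A separate literature asks whether shrinkage improves the *decision*. Gupta and Kallus (2022) obtain gains by pooling many problems. Basu et al. (2021) prove that for linear objectives over compact sets, the sample average decision is admissible. Our loss measures the quality of the *model*, and the decision problem only supplies the regularizer.

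Section 2 sets up the problem and defines ladders. Section 3 finds ladders in specific decision problems. Section 4 proves the impossibility results, and Section 5 constructs the dominating rule.

## 2. The Tuned Simultaneous Process

We observe $Y\sim N(X\beta,\sigma^2I_n)$, where the fixed $n\times p$ matrix $X$ has rank $p$ and $\sigma$ is known. Given unlabeled instances $\tilde x_1,\dots,\tilde x_m$, let $V(\beta)$ be the optimal operational cost under the predictions $\beta^T\tilde x_i$. We assume that $V$ is *polyhedral*: either $V$ or $-V$ is a maximum of finitely many affine functions. The simultaneous process returns

$$\hat\beta\in\operatorname*{argmin}_{\beta}\ \|Y-X\beta\|^2+C_1V(\beta).\tag{1}$$

It is optimistic if $C_1>0$ and pessimistic if $C_1<0$. We omit the additional ridge term allowed by Tulabandhula and Rudin. With a fixed ridge term the sequential process is a unique proper Bayes estimator, so nothing dominates it.

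A *tuning rule* is a measurable, possibly randomized, choice of $C_1\in\mathbb R$ and of a minimizer in (1), as a function of $Y$. Its risk is $\mathbb E\|X(\hat\beta-\beta)\|^2/\sigma^2$. Least squares has constant risk $p$. We call a rule *safe* if its risk is at most $p$ for all $\beta$, and *trivial* if it equals least squares almost surely.

Put $\theta=(X^TX)^{1/2}\beta/\sigma$, and let $y\sim N(\theta,I_p)$ be the least squares estimate of $\theta$. The residuals are independent of $y$ and their law is free of $\theta$, so they count as randomization. In these coordinates $V$ or $-V$ becomes

$$h(\theta)=\max_i\ell_i(\theta),\qquad \ell_i(\theta)=\langle z_i,\theta\rangle+b_i,$$

where the $\ell_i$ are distinct. Problem (1) becomes

$$\hat\theta\in\operatorname*{argmin}_\theta\ \tfrac12\|\theta-y\|^2+\lambda h(\theta),\qquad \lambda=\pm C_1/(2\sigma^2).\tag{2}$$

We call the $z_i$ the *slopes*, and the dimension of their span the *rank* of the cost. The *cell* $\Omega_i$ is the open convex set where $\ell_i$ is the unique maximum. The *wall set* $W$ is the complement of the union of the cells.

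Write $\hat\theta=y-v$, and let $f$ be the density of $y$. Since $\nabla f=-(y-\theta)f$, a rule of finite risk satisfies

$$\text{risk}-p=\int\big(\|v\|^2f+2\langle v,\nabla f\rangle\big)\,dy.\tag{3}$$

An average over any randomization is left implicit. The first lemma describes the displacements $v$ that a rule can produce.

**Lemma 1.** *For all real $\lambda$, problem (2) has a minimizer, and each minimizer $y-v$ satisfies $v\in\lambda\,\partial h(y-v)$. In particular, if $y\in\Omega_i$ and $|\lambda|\max_j\|z_j\|<\operatorname{dist}(y,W)$, then $v=\lambda z_i$.*

**Proof.** For $\lambda\ge0$ this is the optimality condition of a strongly convex problem. For $\lambda<0$ the objective is the pointwise minimum of the quadratics $\frac12\|\theta-y\|^2+\lambda\ell_i(\theta)$. A minimizer therefore exists, and it minimizes any quadratic that is active there. Thus $v=\lambda z_i$ for some $i$ with $\ell_i(y-v)=h(y-v)$. For the last claim, $\|v\|<\operatorname{dist}(y,W)$ forces $y-v\in\Omega_i$. ∎

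**Definition 2 (Ladder).** Let $z_0,\dots,z_k$ be distinct slopes, after relabeling. Let $E$ be their span and $n_j=z_j-z_{j-1}$. They form a *ladder* of rank $\dim E$ if there are points $u_1,\dots,u_k\in E$ such that:

- **(L1)** among all slopes, $\langle z_i,u_j\rangle$ is maximized exactly by $i=j-1$ and $i=j$;
- **(L2)** $u_{j+1}-u_j$ is a real multiple of $z_j$ for $1\le j<k$;
- **(L3)** $\langle n_j,z_{j-1}\rangle\neq0$ and $\langle n_j,z_j\rangle\neq0$ for $1\le j\le k$.

A ladder is thus a walk from one two-way tie to the next, always parallel to the slope of the policy that is optimal in between. The intercepts $b_i$ play no role.

Throughout, $B(y,r)$ is an open ball. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $h$ and the ladder.

## 3. Conceptual Demonstrations

Sections 4 and 5 will show that a cost of rank at most three has no nontrivial safe rule, while a ladder of rank at least four gives a rule with risk below $p$ everywhere. We first apply these criteria.

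### 3.1 Scheduling with Three and Four Routes

In the clinic example of Tulabandhula and Rudin (2013), the operational cost is the predicted length of the longest of three routes. Its rank is at most three, however many features are used. No choice of $C_1$ improves uniformly on the sequential process.

A fourth route can change this. Suppose four parallel routes give

$$h(\theta)=\max\{\,2\theta_1+\theta_3,\ \ \theta_1,\ \ \theta_2,\ \ 2\theta_2+\theta_4\,\}.$$

In this order the slopes form a ladder of rank four, with

$$u_1=(1,0,-1,-1),\qquad u_2=(0,0,-1,-1),\qquad u_3=(0,1,-1,-1).$$

At these points the four pieces take the values $(1,1,0,-1)$, $(-1,0,0,-1)$ and $(-1,0,1,1)$. The pairs of inner products in (L3) are $(-3,-1)$, $(-1,1)$ and $(1,3)$.

The features matter as well as the rank. Remark 10 shows that $\max\{\theta_1,\theta_2,\theta_3,\theta_4\}$ admits no improvement.

### 3.2 General Combinatorial Problems

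Let $\Pi\subset\mathbb R^m$ be a finite set with no three collinear points, such as a subset of $\{0,1\}^m$ or the vertex set of a polytope. For arbitrary fixed costs $c_\pi$, let

$$V(\beta)=\min_{\pi\in\Pi}\Big(\sum_{i=1}^m\pi_i\,\beta^T\tilde x_i+c_\pi\Big).$$

**Proposition 3.** *Fix $X$, $\Pi$ and the $c_\pi$. If $\min(p,\dim\operatorname{span}\Pi)\le3$, then every safe rule is trivial, for all unlabeled instances. Otherwise, for a nonempty open set of $(\tilde x_1,\dots,\tilde x_m)$, some rule has risk below $p$ for all $\beta$.*

**Proof.** The slopes are $A\pi$, where $A$ ranges over all $p\times m$ matrices as the unlabeled instances vary. The first claim follows from Theorem 5. For the second, by Theorem 11, it suffices to find an open set of matrices $A$ having a ladder of rank four.

Choose a generic linear map $A_0:\mathbb R^m\to\mathbb R^4$. The images of the policies are then distinct, span $\mathbb R^4$, and include no collinear triple. Their convex hull $Q$ has a three-dimensional face $F$, possibly $Q$ itself, whose affine hull misses the origin. Let $\nu$ expose $F$ in $Q$, with $\langle\nu,\cdot\rangle$ equal to a nonzero constant on $F$.

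Take an edge $\omega_1\omega_2$ of $F$ and the two polygonal faces of $F$ containing it. Let $\omega_0$ be the other neighbor of $\omega_1$ in the first polygon, and $\omega_3$ the other neighbor of $\omega_2$ in the second. These four vertices are affinely independent, hence linearly independent.

Let $u_j$ expose the edge $\omega_{j-1}\omega_j$ in $F$, and put $a=u_1-u_2$ and $b=u_3-u_2$. By adding multiples of $\nu$ to $u_1$ and $u_3$, arrange that $\langle a,\omega_2\rangle=\langle b,\omega_1\rangle=0$. Then add one large multiple of $\nu$ to all three vectors, so that they expose the same edges in $Q$. Now $\langle a,\omega_1\rangle=\langle u_1,\omega_1-\omega_2\rangle>0$, and likewise $\langle b,\omega_2\rangle>0$.

Let $P$ be the orthogonal projection onto $\{\omega_1,\omega_2\}^\perp$. The matrix

$$G=\frac{aa^T}{\langle a,\omega_1\rangle}+\frac{bb^T}{\langle b,\omega_2\rangle}+P$$

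is positive definite, with $G\omega_1=a$ and $G\omega_2=b$. Take $A=G^{1/2}A_0$, regarding $\mathbb R^4$ as a subspace of $\mathbb R^p$. The slopes $z_j=G^{1/2}\omega_j$ and the points $G^{-1/2}u_j$ satisfy (L1) and (L2).

Condition (L3) holds for $j=2$ because $z_1\perp z_2$. For $j=1$ we have

$$\langle z_0-z_1,z_0\rangle>\langle z_0-z_1,z_1\rangle=\langle u_2,\omega_1-\omega_0\rangle>0,$$

and the case $j=3$ is symmetric.

Finally, perturb $A$ slightly. Independence and (L3) persist. Choose a nearby first point in the new $E\cap n_1^\perp$, and obtain the other two by moving along $z_1$ to $n_2^\perp$ and then along $z_2$ to $n_3^\perp$. The strict inequalities in (L1) persist by continuity. ∎

### 3.3 Large Knapsack Problems

Proposition 3 covers the housing example of Tulabandhula and Rudin, in which three of six properties are bought. When many properties are on offer, ladders are the typical case. Fix $\alpha\in(0,1)$. Suppose the buyer takes the $\lfloor\alpha m\rfloor$ properties with the largest values of $\beta^T\tilde x_i+c_i$, so that $-V$ is the sum of these values.

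**Proposition 4.** *Fix $X$ with $p\ge4$, and let $\tilde x_1,\tilde x_2,\dots$ be independent draws from a Gaussian distribution. For Lebesgue-almost every mean and covariance, almost surely, the cost has a ladder of rank $p$ for all sufficiently large $m$.*

**Proof.** In canonical coordinates the features are independent vectors $a_i\sim N(\mu,\Sigma)$. Intercepts and rescaling do not affect ladders, so consider

$$h_m(\theta)=\frac1m\max_{|S|=\lfloor\alpha m\rfloor}\sum_{i\in S}\langle a_i,\theta\rangle .$$

Almost surely, its slopes are distinct and no three are collinear.

Start in a cell $\Omega_i$ of $h_m$ and move with velocity $z_i$. If we reach a two-way tie with $z_j$, then $\langle z_j-z_i,z_i\rangle>0$. Hence $\langle z_j-z_i,z_j\rangle>0$ and $\|z_j\|>\|z_i\|$, and we can continue into $\Omega_j$ with velocity $z_j$. For each of the finitely many possible sequences of cells, each tie point is a linear function of the starting point that maps onto a hyperplane. Three-way ties lie in proper subspaces of that hyperplane. So almost every starting point gives an *ascent path* whose slopes satisfy (L1)–(L3), with tie points in $\mathbb R^p$. It remains to find one whose slopes span $\mathbb R^p$.

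By the law of large numbers for trimmed sums and by convexity, almost surely $h_m$ converges locally uniformly to

$$\bar h(\theta)=\alpha\langle\mu,\theta\rangle+c\sqrt{\theta^T\Sigma\theta},\qquad c=c(\alpha)>0.$$

Let $\dot y=\nabla\bar h(y)$ with $y(0)=y_0=(1,\dots,1)$. The determinant of the first $p$ derivatives of $y$ at time zero is analytic in $(\mu,\Sigma)$. When $\mu=0$, the solution is a time change of $e^{s\Sigma}y_0$, so the determinant is a nonzero multiple of $\det(\Sigma y_0,\dots,\Sigma^py_0)$. This is nonzero if $\Sigma$ is diagonal with distinct entries. Thus, for almost all $(\mu,\Sigma)$, the velocities $\dot y(t)$ on a short interval span $\mathbb R^p$.

The subgradients of $h_m$ converge to $\nabla\bar h$ uniformly on compact sets that avoid the origin (Rockafellar, 1970, Theorem 24.5). By Grönwall's inequality, ascent paths of $h_m$ whose starting points tend to $y_0$ converge to $y(\cdot)$ on that interval, together with their velocities. For large $m$, their velocities therefore span $\mathbb R^p$. ∎

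## 4. Connections to Admissibility

This section gives two situations in which least squares cannot be improved within the simultaneous process.

**Theorem 5.** *If the cost has rank at most three, every safe rule is trivial.*

**Proposition 6.** *For a polyhedral cost of any rank, a safe rule that always has $C_1\ge0$, or always has $C_1\le0$, is trivial.*

Both proofs follow the method of Blyth (1951), in the energy form of Brown (1971). In our setting the prior needs to vary slowly only in the directions in which the process can move.

Let $\Lambda$ be $\mathbb R$, $[0,\infty)$ or $(-\infty,0]$. Given a large $R$, put $r=(\log R)^{2/3}$. Call a segment from $x$ to $x'$ *allowed* if there is a point $y$, its *center*, such that $x,x'\in B(y,r)$ and $x'-x\in\Lambda\,\partial h(y)$.

**Lemma 7.** *Suppose that along a sequence $R\to\infty$ there are Borel functions $g:\mathbb R^p\to[0,1]$ and $\epsilon:\mathbb R^p\to[0,\infty)$ such that:*

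1. *$g=1$ on $B(0,1)$, and $g(x)=0$ when $\|x\|>R$;*
2. *$g(x)-g(x')$ is at most the arclength integral of $\epsilon$ along each allowed segment from $x$ to $x'$;*
3. *$\int\epsilon^2\to0$.*

*Then every safe rule with $\lambda\in\Lambda$ is trivial.*

**Proof.** Let $\phi$ be the standard Gaussian density and $M=g^2*\phi$. A safe rule has $\mathbb E_\theta\|v\|^2\le4p$. We may therefore integrate (3) against $g(\theta)^2$, obtaining

$$\int\|v\|^2M\le-2\int\langle v,\nabla M\rangle,\tag{4}$$

where the left side is finite. Define

$$Q(y)=\int_{\|a\|>r/8}g(y+a)^2(1+\|a\|)^2\phi(a)\,da,\qquad D=2\sqrt{\epsilon^2*\phi}+\sqrt Q .$$

We have $\int Q\to0$ because $r^2/\log R\to\infty$. Hence $\int D^2\to0$.

Suppose first that $0<\|v\|\le r/2$, and put $u=v/\|v\|$. Split $\phi=\chi\phi+(1-\chi)\phi$, where $0\le\chi\le1$ is smooth, equals one on $B(0,r/8)$, vanishes off $B(0,r/4)$, and has $\|\nabla\chi\|\le1$. By Lemma 1, the segment from $y+a$ to $y+a+tu$ is allowed, with center $y-v$, whenever $\|a\|<r/4$ and $0<t<r/4$. Therefore

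$$g(y+a)^2-g(y+a+tu)^2\le2g(y+a)\int_0^t\epsilon(y+a+su)\,ds.$$

Integrate against $\chi\phi$, apply Cauchy–Schwarz, divide by $t$ and let $t\downarrow0$. This gives

$$-\partial_u(g^2*\chi\phi)\le2\sqrt{M\,(\epsilon^2*\phi)}.$$

By Cauchy–Schwarz again, the remaining part of $M$ has gradient of norm at most $\sqrt{MQ}$. Thus $-\partial_uM\le\sqrt M\,D$.

If $\|v\|>r/2$, we use instead $\|\nabla M\|\le\frac r8M+\sqrt{MQ}$. In both cases,

$$-2\langle v,\nabla M\rangle\le\tfrac12\|v\|^2M+2\|v\|\sqrt M\,D.$$

With (4), this gives $\int\|v\|^2M\le16\int D^2\to0$. Since $M\ge\mathbf 1_{B(0,1)}*\phi>0$, we conclude that $v=0$ almost surely. ∎

We build $g$ from the *descent paths* $\dot y(t)\in-\partial h(y(t))$. The following facts are standard (Brézis, 1973, Chapter III). There is a unique descent path from each point. Its right derivative is $-z(t)$, where $z(t)$ is the element of least norm in $\partial h(y(t))$. The speed $\|z(t)\|$ is nonincreasing, and $\frac d{dt}h(y(t))=-\|z(t)\|^2$ almost everywhere. The distance between two paths is nonincreasing.

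For polyhedral $h$, the vector $z(t)$ lies in a finite set $\mathcal Z$. Put $K=|\mathcal Z|$. The next lemma says that the time spent at each velocity depends stably on the starting point.

**Lemma 8.** *Every descent path is polygonal with at most $K$ pieces. The last velocity $-z_*$ is the same for all paths. For $z\ne z_*$, the time $\tau_z(y)$ that the path from $y$ spends at velocity $-z$ is a Lipschitz function of $y$.*

**Proof.** Suppose the speed equals $s$ throughout $[t_1,t_2]$. By convexity,

$$s^2(t_2-t_1)=h(y(t_1))-h(y(t_2))\le\int_{t_1}^{t_2}\langle z(t_1),z(t)\rangle\,dt.$$

Equality must hold in Cauchy–Schwarz, so $z(t)=z(t_1)$ almost everywhere on this interval. Since the speed is monotone, the first claim follows.

The paths from $y$ and $y'$ divide time into at most $2K$ intervals on which both velocities are constant. Let $\Delta$ be the least distance between distinct points of $\mathcal Z$. The paths stay within $\|y-y'\|$ of each other, so an interval on which their velocities differ has length at most $2\|y-y'\|/\Delta$. This proves the other two claims. ∎

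### 4.1 Proof of Theorem 5

By Lemma 1, $v$ lies in the span of the slopes. Fix the component of $\theta$ orthogonal to that span. The corresponding component of $y$ is then independent randomization, so we may assume that $p$ equals the rank. For $p\le2$, the theorem follows from the admissibility of $y$ (Stein, 1956) and the strict convexity of the loss.

Let $p=3$, so that $W\ne\emptyset$. Discard the pieces whose cells are empty. Call $\Omega_i$ *crossed* if there are $j,j'$ with

$$\langle z_j-z_i,z_i\rangle>0>\langle z_{j'}-z_i,z_i\rangle.$$

If $\Omega_i$ is not crossed, then $z_i$ or $-z_i$ is a recession direction of $\Omega_i$.

A piece of a descent path with velocity $-z_i$ has $z_i\in\partial h$, so it lies in $\{h=\ell_i\}$. Suppose $\Omega_i$ is crossed. Comparing $\ell_i$ with $\ell_{j'}$ shows that $z_i\ne z_*$. Comparing it with $\ell_j$ shows that such a piece, if it ends at $y'$, has length $\lesssim1+\|y'\|$.

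Let $e(y)=y-\sum_{z\ne z_*}\tau_z(y)z$ be the point where the last piece begins. Let $\mathcal Z'$ be $\mathcal Z$ without $z_*$ and without the slopes of crossed cells. Define

$$T(y)=1+\|e(y)\|+\sum_{z\in\mathcal Z'}\tau_z(y).$$

This function is Lipschitz by Lemma 8. It is constant along $z_i$ within a crossed cell $\Omega_i$, since such a move changes only $\tau_{z_i}$ and leaves $e$ fixed. Retracing the at most $K$ pieces from $e(y)$ back to $y$, and using the length bound above, gives $1+\|y\|\lesssim T(y)$. Hence $T(y)\asymp1+\|y\|$.

Let $\chi_0(t)=\min\{1,(2-t)_+\}$. For large $L$, set $R=L^3$ and $g_0=\chi_0(2\log T/\log L)$. Then $g_0$ vanishes outside a ball of radius $O(L)$, and its local Lipschitz constant is $\lesssim1/((1+\|y\|)\log L)$.

We modify $g_0$ in the cells that are not crossed. Let $\Omega_i^r=\{y\in\Omega_i:\operatorname{dist}(y,W)>r\}$. If $\Omega_i$ is not crossed and $z_i\ne0$, a line parallel to $z_i$ meets $\Omega_i^r$ in an open half-line, a full line, or not at all. On a half-line, let $g_1$ equal the value of $g_0$ at its endpoint. On a full line, let $g_1=0$. Everywhere else, let $g_1=g_0$. Then $g_1$ is supported within distance $O(L)$ of the finitely many sets $\mathbb Rz_i$. Finally, put

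$$g(y)=g_1(y)\,\chi_0(2\|y\|/R).$$

Condition 1 of Lemma 7 holds for large $L$, because $B(0,1)$ then lies within distance $r$ of $W$.

Consider an allowed segment for $\Lambda=\mathbb R$. If it meets $\Omega_i^r$, its center lies in $\Omega_i$, so it is parallel to $z_i$. Thus $g_1$ is continuous along the segment, is constant on the part farther than $r$ from $W$, and equals $g_0$ on the rest. Condition 2 therefore holds with $\epsilon=\epsilon_0+\epsilon_1$, where:

- $\epsilon_0\lesssim1/((1+\|y\|)\log L)$ is supported where $\operatorname{dist}(y,W)\le r$ and $\|y\|\lesssim L$;
- $\epsilon_1\le2/R$ is supported in finitely many tubes of radius $O(L)$ and length $2R$.

The set $W$ lies in finitely many planes, so

$$\int\epsilon^2\lesssim\frac{r\log L}{\log^2L}+\frac{L^2R}{R^2}\longrightarrow0.$$

Lemma 7 completes the proof. ∎

### 4.2 Proof of Proposition 6

We use a stability theorem for polyhedral descent paths.

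**Theorem 9** (Sharifnassab, Tsitsiklis and Golestani, 2020). *Let $h$ be a maximum of finitely many affine functions. There is a constant $C_h$ with the following property. Let $y(\cdot)$ be a descent path, and suppose that*

$$\tilde y(t)=y(0)-\int_0^t\zeta(s)\,ds+U(t),\qquad\zeta(t)\in\partial h(\tilde y(t)),$$

*where $U$ is right-continuous and $U(0)=0$. Then $\|\tilde y(t)-y(t)\|\le C_h\sup_{s\le t}\|U(s)\|$.*

By Theorem 5 we may assume $p\ge4$. Let $\Lambda$ be a half-line. A *chain* is a finite sequence of allowed segments placed end to end. Traverse it forward if $\Lambda=(-\infty,0]$ and backward otherwise. Each segment can then be run at a constant velocity in $-\partial h(\tilde y)$, where $\tilde y$ is its center. Theorem 9 applies to the piecewise constant path of centers, with $\|U\|\le2r$. Hence every chain stays within $O(r)$ of a polygonal path with at most $K$ pieces, each parallel to an element of $\mathcal Z$.

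Put $L_j=L^{p^j}$ for $0\le j\le K$, and $R=2L_K$. For $j\ge1$, let $T_j$ be the set of points of $B(0,2L_j)$ within distance $2L_{j-1}$ of $\bigcup_{z\in\mathcal Z}\mathbb Rz$. Choose a continuous $\epsilon\ge\sum_j2L_j^{-1}\mathbf 1_{T_j}$ with

$$\int\epsilon^2\lesssim\sum_jL_{j-1}^{p-1}/L_j\lesssim1/L.$$

Let $\Phi(x)$ be the infimum of the integral of $\epsilon$ along chains from $B(0,1)$ to $x$, with $\inf\emptyset=\infty$. Small translates of a chain are chains, so $\Phi$ is upper semicontinuous. The function $g=(1-\Phi)_+$ equals one on $B(0,1)$ and satisfies condition 2 of Lemma 7.

Suppose a chain runs from $B(0,1)$ to a point of norm greater than $R$. Let $y_0,\dots,y_K$ be the vertices of its polygonal path, in the order of the chain, with repetitions if needed. For large $L$, we have $\|y_0\|\le L_0$ and $\|y_K\|>L_K$. Take the first $j$ with $\|y_j\|>L_j$. While the $j$th piece runs from $y_{j-1}$ to the sphere of radius $L_j$, the chain stays in $T_j$ and covers a length of at least $L_j/2$. Its integral is therefore at least one. So $g(x)=0$ for $\|x\|>R$, and Lemma 7 applies. ∎

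**Remark 10.** High rank alone does not give a nontrivial safe rule, even with both signs. Let $h(\theta)=\max_{i\le p}\theta_i$, and write $x_{(1)}\ge\dots\ge x_{(p)}$ for the sorted coordinates. Take $L_p=L$, $L_j=L_{j+1}^p$, $R=2\sqrt p\,L_1$ and $g(x)=\prod_j\chi_0(|x_{(j)}|/L_j)$. Along an allowed segment, only coordinates within $2r$ of $x_{(1)}$ move. We can thus take $\epsilon=\sum_jL_j^{-1}\mathbf 1_{A_j}$, where $A_j$ is the part of the support of $g$ on which $x_{(1)}-x_{(j)}\le2r$. This set has volume $\lesssim r^{j-1}L_jL_{j+1}\cdots L_p$. Hence $\int\epsilon^2\lesssim r^p/L\to0$, and Lemma 7 applies.

## 5. Dominance with a Regularization Parameter of Both Signs

We now state the main result, which answers Q1.

**Theorem 11 (Main result).** *If the cost has a ladder of rank at least four, there is a bounded, nonrandomized tuning rule such that*

$$\mathbb E\|X(\hat\beta-\beta)\|^2<p\sigma^2\qquad\text{for every }\beta\in\mathbb R^p.$$

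*Moreover, the rule built for noise level $\sigma$ has strictly smaller prediction error than least squares, for every $\beta$, at every larger noise level.*

Thus only a lower bound on the noise level needs to be known.

By (3), we want a field $v$ whose divergence is large compared with $\|v\|^2$, after Gaussian averaging. This is the viewpoint of Stein (1981), and it parallels the use of flows to prove transience (Lyons, 1983). The difficulty is that $v$ must be parallel to $z_i$ in $\Omega_i$.

We first thicken the ladder into a family of disjoint paths with $d\ge3$ parameters. A field that follows these paths cannot spread across the family. Sliding along a wall does change the parameter, and the walls together supply all $d$ directions. We take an outward flow in the parameter space, assign its components to the walls, and connect the components along the paths. Finally, we replace each sliding component by thin layers of opposite signs.

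### 5.1 Proof of Theorem 11

Use the notation of Definition 2, and let $\dim E=d+1$, so that $d\ge3$. We work in $E$ until the last step. Let $f$ be the density on $E$ of any Gaussian with covariance $\kappa^2I$, where $\kappa\ge1$. No implied constant below depends on $f$.

**The paths.** Let $H_j=\{y\in E:\ell_{j-1}(y)=\ell_j(y)\}$. Choose an affine bijection $P_1:\mathbb R^d\to H_1$ whose linear part sends $(1,0,\dots,0)$ to $u_1$. Let $P_{j+1}x$ be the point of $H_{j+1}$ on the line $P_jx+\mathbb Rz_j$. By (L3), each $P_j$ is an affine bijection onto $H_j$. By (L1) and (L2), its linear part $\bar P_j$ sends $(1,0,\dots,0)$ to $u_j$. Put

$$a_j^+=\frac{z_j}{\langle n_j,z_j\rangle},\qquad a_j^-=-\frac{z_{j-1}}{\langle n_j,z_{j-1}\rangle}.$$

Then $\ell_j-\ell_{j-1}=\pm t$ at the point $P_jx+ta_j^\pm$. The vector $a_j^++a_j^-$ is tangent to $H_j$, so there is $e_j\in\mathbb R^d$ with $\bar P_je_j=a_j^++a_j^-$.

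The first lemma says that these sliding directions fill the parameter space.

**Lemma 12.** *The vectors $e_1,\dots,e_k$ span $\mathbb R^d$.*

**Proof.** Suppose a linear form $\xi$ vanishes on all the $e_j$. Define linear forms $\xi_j$ on $E$ by $\xi_j\circ\bar P_j=\xi$ and $\xi_j(z_j)=0$. From $\xi(e_j)=0$ we get $\xi_j(z_{j-1})=0$. For $j\ge2$ we have $\bar P_jx-\bar P_{j-1}x\in\mathbb Rz_{j-1}$, so $\xi_j=\xi_{j-1}$. The common form vanishes on $z_0,\dots,z_k$, and hence on $E$. Thus $\xi=0$. ∎

Write $x=(x_1,x')$. For a large constant $N$, let

$$U=\Big\{x:x_1>N\sqrt{1+\|x'\|^2}\Big\},\qquad q(x)=1-\frac{N^2(1+\|x'\|^2)}{x_1^2}\quad(x\in U).$$

For $x\in U$, let $\gamma_x$ be the polygonal path, parametrized by arclength, with vertices

$$P_1x+a_1^-,\quad P_1x,\quad\dots,\quad P_kx,\quad P_kx+a_k^+.$$

We have $P_jx=x_1(u_j+O(1/N))$. By (L1), we can fix $N$ so large that $\ell_{j-1}$ and $\ell_j$ exceed all other pieces by at least $cx_1\ge1$, for some $c>0$, on the ball in $\mathbb R^p$ of radius $1+\max_{i,\pm}\|a_i^\pm\|$ about $P_jx$. Increasing $N$ if necessary, we obtain three properties.

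- **(a)** The path $\gamma_x$ has length $\asymp x_1$ and passes through $\Omega_0,\dots,\Omega_k$ in order. It contains the $2k$ nonoverlapping *stubs* $P_jx+[0,1]a_j^\pm$.
- **(b)** Let $0<w\le1$, and let $y$ lie on $\gamma_x$ but on none of the sets $P_jx+[0,w)a_j^\pm$. Then $\operatorname{dist}(y+\zeta,W)\gtrsim w$ for every $\zeta\in E^\perp$ with $\|\zeta\|\le1$.
- **(c)** Distinct paths are disjoint. In $\Omega_j$, the parameter $x$ and the signed distance along $z_j$ from $P_jx$ are affine coordinates on $E$, with a constant Jacobian $\Delta_j>0$. For $j=0$, distance is measured from $P_1x$.

To check (a) and (b), consider the segment from $P_jx$ to $P_{j+1}x$. Every $\ell_i$ with $i\notin\{j-1,j,j+1\}$ is at least $cx_1$ below $\ell_j$ at both ends, hence throughout, even after adding $\zeta$. The gap $\ell_j-\ell_{j-1}$ equals $t$ at $P_jx+ta_j^+$ and is at least $cx_1$ at the far end. The gap $\ell_j-\ell_{j+1}$ behaves symmetrically. Neither of these two gaps depends on $\zeta$. The two end segments are handled in the same way. Property (c) follows from (L3).

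Given a bounded measurable function $J_x$ on each path, define $v=J_x\gamma_x'/\Delta_j$ on the part of $\gamma_x$ in $\Omega_j$, and $v=0$ elsewhere. Then $v$ is a multiple of $z_j$ in $\Omega_j$. With $F_x=f\circ\gamma_x$, property (c) gives

$$\int_E\langle v,\nabla f\rangle=\int_U\!\int J_xF_x'\,ds\,dx,\qquad\int_E\|v\|^2f\lesssim\int_U\!\int J_x^2F_x\,ds\,dx.\tag{5}$$

It also gives $\|x\|\lesssim1+\|y\|$ for $y$ on $\gamma_x$, so Gaussian decay makes all the integrals below converge absolutely.

**An ideal flow.** Let $\rho=q^6x_1^{-5/2}$ on $U$, and extend $q$ and $\rho$ by zero. On $U$ we have

$$0<q<1,\qquad\|\nabla q\|\lesssim1/x_1,\qquad\langle x,\nabla q\rangle=2N^2/x_1^2\ge0.$$

By Lemma 12, there are linear forms $\alpha_j$ with $x=\sum_j\alpha_j(x)e_j$. Put $g_j=\rho\alpha_j$ and $m_j=\partial_{e_j}g_j$. Each $g_j$ is continuously differentiable on $\mathbb R^d$, and on $U$,

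$$|g_j|\lesssim\rho x_1,\qquad|m_j|\lesssim\rho/q,\qquad\sum_jm_j=\operatorname{div}(\rho x)\ge\big(d-\tfrac52\big)\rho\ge\tfrac12\rho.\tag{6}$$

This is where we use $d\ge3$.

Let $\mu_x$ be $\sum_jm_j(x)$ times the average of $2k+1$ probability measures: the uniform measure on $\gamma_x$ and the uniform measures on the stubs. By (6) and (a), its density is $\gtrsim\rho/x_1$ along the whole path and $\gtrsim\rho$ on the stubs. Define

$$S=\int_U\!\int f\,d\mu_x\,dx>0.$$

The signed measure $\mu_x-\sum_jm_j(x)\delta_{P_jx}$ has total mass zero. Let $I_x(s)$ be the mass it gives to the part of $\gamma_x$ up to arclength $s$. Then $|I_x|\lesssim\rho/q$, and

$$\int I_xF_x'\,ds=\sum_jm_j(x)f(P_jx)-\int f\,d\mu_x.$$

Integration by parts in $x$ gives $\int g_j\,\partial_{e_j}(f\circ P_j)=-\int m_j\,f\circ P_j$. Adding these identities, we obtain

$$\int_U\Big[\int I_xF_x'\,ds+\sum_j\sum_\pm g_j(x)\,\partial_{a_j^\pm}f(P_jx)\Big]dx=-S.\tag{7}$$

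The terms containing $g_j$ are concentrated on the walls, so they must be approximated. The next two lemmas let us charge the errors to $S$, uniformly in the mean of $f$.

**Lemma 13.** *Let $0<\delta\le1$, and let $\bar f$ be the average of $f$ over $B(y,\delta)$. If $\|y'-y\|\le\delta/2$ and $0\le l\le3$, then $\|\nabla^lf(y')\|\lesssim\delta^{-l}\bar f$.*

**Proof.** With $\xi=\nabla\log f(y')$, we have

$$f(y'+a)=f(y')\exp\big(\langle\xi,a\rangle-\|a\|^2/(2\kappa^2)\big).$$

Hence $\|\nabla^lf(y')\|\lesssim(1+\|\xi\|)^lf(y')$. A fixed fraction of the points $a\in B(0,\delta/2)$ satisfy $\langle\xi,a\rangle\ge\delta\|\xi\|/4$. Therefore

$$\bar f\gtrsim f(y')e^{\delta\|\xi\|/4}\gtrsim\delta^l(1+\|\xi\|)^lf(y').\qquad∎$$

For a small constant $c_0$, let $\bar f_j(x)$ be the average of $f$ over the ball $B(P_jx,c_0q(x))$ in $E$.

**Lemma 14.** *If $c_0$ is fixed small enough, then $\int_U\rho q\,\bar f_j\,dx\lesssim S$.*

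**Proof.** Each $y\in E\setminus H_j$ has a unique representation $P_j\hat x+ta_j^\pm$ with $t>0$. If $y\in B(P_jx,c_0q(x))$, then $\|\hat x-x\|+t\lesssim c_0q(x)$. Since $q$ is Lipschitz on $\mathbb R^d$, a small $c_0$ ensures that $t\le1$, $\hat x\in U$, $q(\hat x)\asymp q(x)$ and $\rho(\hat x)\asymp\rho(x)$.

For a given $y$, the parameters $x$ whose ball contains $y$ thus form a set of volume $\lesssim q(\hat x)^d$. Each such ball has volume $\asymp q(\hat x)^{d+1}$. Exchanging the order of integration gives

$$\int_U\rho q\,\bar f_j\,dx\lesssim\sum_\pm\int_U\!\int_0^1\rho(\hat x)\,f(P_j\hat x+ta_j^\pm)\,dt\,d\hat x\lesssim S.\qquad∎$$

**The layers.** Let

$$\psi=\tfrac52\mathbf 1_{[1,2)}-\tfrac32\mathbf 1_{[2,3)},\qquad\text{so that}\qquad\int\psi=1,\quad\int t\,\psi(t)\,dt=0.$$

This is a one-sided kernel of the kind used to correct boundary bias in smoothing (Gasser and Müller, 1979). Its two steps become an optimistic and a pessimistic layer.

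For a small $\eta>0$, put $w=w(x)=\eta\,q^3x_1^{-1/2}$. We require $3w\le1$ and $3w\|a_j^\pm\|\le c_0q/2$. Define $J_x=I_x$ off the stubs. At the point $P_jx+ta_j^\pm$ of a stub, define

$$J_x=I_x\mathbf 1_{\{t\ge w\}}\pm\frac{g_j(x)}{w}\,\psi\Big(\frac tw\Big).$$

Let $v$ be the corresponding field. We establish three facts, in which the implied constants do not depend on $\eta$.

**Fact 1.** $\big|\int_E\langle v,\nabla f\rangle+S\big|\lesssim\eta S$.

We compare (5) with (7). Deleting $I_x$ where $t<w$ changes the inner integral on a stub by at most a constant times

$$\frac\rho q\cdot w\cdot\frac{\bar f_j}{q}\le\eta\,\rho q\,\bar f_j,$$

by Lemma 13.

The path runs along $a_j^+$ on one stub and against $a_j^-$ on the other. With the signs chosen above, the layer on either stub contributes

$$g_j(x)\int\frac1w\psi\Big(\frac tw\Big)\,\partial_{a_j^\pm}f(P_jx+ta_j^\pm)\,dt.$$

By Taylor's theorem, the two moment conditions and Lemma 13, this differs from $g_j(x)\,\partial_{a_j^\pm}f(P_jx)$ by at most a constant times

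$$\rho x_1\cdot w^2\cdot q^{-3}\bar f_j=\eta^2\rho q^3\bar f_j.$$

Integrating both errors and applying Lemma 14 proves the fact.

**Fact 2.** $\int_E\|v\|^2f\lesssim S/\eta$.

We have $I_x^2\lesssim\rho^2/q^2\le\rho/x_1$, so the terms containing $I_x$ contribute $\lesssim S$ in (5). By Lemma 13, a layer contributes to the inner integral at most a constant times

$$\frac{g_j^2}{w}\,\bar f_j\lesssim\frac{\rho^2x_1^{5/2}}{\eta q^3}\,\bar f_j=\frac{\rho q^3}{\eta}\,\bar f_j.$$

Lemma 14 again finishes the estimate.

**Fact 3.** $|J_x|\lesssim w(x)/\eta^2$.

Indeed, $|I_x|\lesssim q^5x_1^{-5/2}\le w/\eta$, and $|g_j|/w\lesssim q^3/(\eta x_1)\le w/\eta^2$.

**The rule.** Fix $\eta$ so small that Fact 1 gives $\int_E\langle v,\nabla f\rangle\le-S/2$. Write $v=\lambda_0z_j$ in $\Omega_j\cap E$, with $\lambda_0=0$ wherever $v=0$. Decompose $y\in\mathbb R^p$ as $y_E+\zeta$ with $\zeta\in E^\perp$, and set

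$$\lambda(y)=\varepsilon\,\lambda_0(y_E)\,\mathbf 1_{\{\|\zeta\|\le1\}}.$$

This rule is bounded. Wherever it is nonzero, Fact 3 and (b) give $|\lambda(y)|\lesssim\varepsilon\eta^{-2}\operatorname{dist}(y,W)$. For small $\varepsilon$, Lemma 1 then shows that (2) has the unique minimizer

$$\hat\theta=y-\varepsilon\,v(y_E)\,\mathbf 1_{\{\|\zeta\|\le1\}}.$$

Let $y\sim N(\theta,\kappa^2I_p)$, where $\kappa\ge1$ is the ratio of the true noise level to $\sigma$. Let $f$ be the density of $y_E$. Since $y_E$ and $\zeta$ are independent, the computation behind (3) gives

$$\mathbb E\|\hat\theta-\theta\|^2-\mathbb E\|y-\theta\|^2=\mathbb P(\|\zeta\|\le1)\int_E\big(\varepsilon^2\|v\|^2f+2\kappa^2\varepsilon\langle v,\nabla f\rangle\big).$$

By Facts 1 and 2, the integral is at most $(C\varepsilon^2/\eta-\varepsilon)S$, where $C$ does not depend on $\theta$ or $\kappa$. It is strictly negative once $\varepsilon<\eta/C$. ∎

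## 6. Discussion and Conclusion

An operational cost can improve prediction without any belief about its true value. Theorem 11 answers Q1 by giving a rule that beats the sequential process for every model. Theorem 5 and Proposition 3 answer Q2 by placing the threshold at four dimensions. This is one more than Stein's threshold because the spreading takes place along the walls between policies, which have codimension one. Proposition 6 answers Q3: the improvement requires both the optimistic and the pessimistic form of the process.

Our construction shows that a gain exists. We have not optimized it, it may be very small, and the rule is not meant as a practical substitute for James–Stein shrinkage. Three questions remain open:

- How large can the gain of a safe rule be, for instance in a large knapsack problem?
- Which individual instances of rank at least four can be improved? Ladders suffice and rank alone does not, but we have not shown that ladders are necessary.
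- What happens for discontinuous costs, such as the integer staffing cost in the call center example of Tulabandhula and Rudin?
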